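# The Cost of a Proximal Step with Nonconvex Low-Rank Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank models with nonconvex regularizers are usually trained by proximal algorithms. On large problems, each proximal step is approximated from matrix–vector products. How many products does a step need, and does the answer depend on the regularizer? We determine this number up to universal constant factors, for every concave nondecreasing penalty on the singular values and over all adaptive randomized algorithms. It is governed by how the thresholding rule leaves zero at its cutoff. Suppose that at most $k\ge2$ singular values of a large matrix exceed the cutoff. Relative error $\epsilon$ in the proximal objective then costs $\Theta(k\epsilon^{-1/5}\log^{4/5}(1/\epsilon))$ products if the rule starts linearly, and $\Theta(k\epsilon^{-1/3}\log^{2/3}(1/\epsilon))$ if it starts with a jump. The log-sum penalty at its critical parameter lies in between, at $\Theta(k\epsilon^{-1/4}\log^{3/4}(1/\epsilon))$. One block Krylov method attains all of these bounds, while the power method is polynomially slower in every case.

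## I. Introduction

Matrix completion and robust principal component analysis both seek a low-rank matrix that explains the data. The rank is commonly controlled by a penalty on the singular values. The standard convex choice is the nuclear norm. Nonconvex choices, which shrink large singular values less, include the capped-$\ell_1$ penalty, the log-sum penalty (LSP), the smoothly clipped absolute deviation (SCAD) and the minimax concave penalty (MCP).

The proximal operator of each of these regularizers can be read off from a singular value decomposition (SVD) [3]. However, a full SVD is too expensive on large matrices. Yao, Kwok and Zhong [1] observed that the operator discards all singular values below a cutoff, and that it can be evaluated after projection onto the leading subspace. Their algorithm FaNCL, extended in [2], finds this subspace by the power method. The matrix is then accessed only through products with vectors, which are cheap in matrix completion.

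This procedure treats all regularizers alike, and its analysis does not say how many products are needed. To our knowledge, the best available bound without a spectral gap comes from low-rank approximation. It gives $\tilde O(k\epsilon^{-1/3})$ products for every regularizer [8]. We know of no lower bound for the proximal step.

In this paper, we show that the cost does depend on the regularizer, and we determine it. Let $\gamma$ be the cutoff, and let $\phi(\sigma)$ be the area under the thresholding rule up to $\sigma$. For an $m\times n$ matrix with $m\le n$, the optimal number of products is

$$
\Theta(\min\{m,\;kq_\epsilon\}),\qquad\text{where}\quad \phi\Big(\gamma+\gamma\,\frac{\log^2 q_\epsilon}{q_\epsilon^2}\Big)=\epsilon\,\gamma^2q_\epsilon .
$$

The constants do not depend on the regularizer. The nuclear norm is the cheapest regularizer, and the rank penalty is the most expensive. Nonconvexity need not cost anything: SCAD has the same rate as the nuclear norm, and so do MCP and capped-$\ell_1$ for large enough shape parameters.

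Section II reviews the setting and earlier work. Section III gives the algorithm and its analysis. Section IV gives the matching lower bound and the rates of the individual regularizers, and Section V concludes. All proofs are in the Appendix.

We write $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for the singular values of $X$, padded with zeros. The spectral and Frobenius norms are $\|X\|$ and $\|X\|_F$. The product of the nonzero eigenvalues of a positive semidefinite $W$ is $\operatorname{pdet}W$. Logarithms are natural unless a base is shown.

## II. Background

### A. Low-Rank Regularizers and Proximal Steps

Consider minimizing $F=f+\lambda r$, where $\nabla f$ is $\rho$-Lipschitz. As in [1], we assume the following.

**(A)** $r(X)=\sum_i\hat r(\sigma_i(X))$, where $\hat r$ is concave and nondecreasing on $[0,\infty)$, $\hat r(0)=0$, and $\hat r\not\equiv0$.

This includes the rank and the penalties in Table I. It excludes the truncated nuclear norm, whose penalty depends on the index $i$.

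**Table I. Nonconvex regularizers with shape parameter $\theta$.**

| regularizer | $\mu\hat r(y)$ |
|---|---|
| capped-$\ell_1$ | $\mu\min(y,\theta)$ |
| LSP | $\mu\log(1+y/\theta)$ |
| SCAD ($\theta>2$) | $\int_0^y\min\{\mu,(\theta\mu-x)_+/(\theta-1)\}\,dx$ |
| MCP | $\int_0^y(\mu-x/\theta)_+\,dx$ |

At an iterate $X^t$, the proximal gradient algorithm forms $Z=X^t-\nabla f(X^t)/\tau$ with $\tau>\rho$. It then minimizes

$$
h(X)=\tfrac12\|X-Z\|_F^2+\mu r(X),\qquad \mu=\lambda/\tau .
$$

Write $h^*=\min h$. If $Z=U\Sigma V^\top$ is an SVD, a minimizer is $\operatorname{prox}_{\mu r}(Z)=U\operatorname{Diag}(y^*)V^\top$, where $y_i^*$ minimizes $\frac12(y-\sigma_i)^2+\mu\hat r(y)$ over $y\ge0$ [3]. We call $\sigma\mapsto y^*$ the *thresholding rule*.

Following [4], we judge an inexact step by its value of $h$. This value controls the decrease of $F$, since

$$
F(X)\le F(X^t)+\tau\,[h(X)-h(X^t)]-\tfrac{\tau-\rho}{2}\|X-X^t\|_F^2 .
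$$

We call $X$ an **$\epsilon$-proximal step** if $h(X)\le(1+\epsilon)h^*$.

### B. Matrix–Vector Complexity

An algorithm may request products $Zv$ and $Z^\top u$, chosen adaptively and at random. Arithmetic is exact, all other computation is free, and the output may be any matrix.

Thresholding with approximate SVDs is studied in [1], [2], [5], [6]. Complexity results in the above model concern rank-$k$ approximation and eigenvectors. Block Krylov iteration gives a near-optimal rank-$k$ approximation from $O(k\epsilon^{-1/2}\log n)$ products [7]. In the Frobenius norm, Bakshi, Clarkson and Woodruff [8] reduced this to $\tilde O(k\epsilon^{-1/3})$. Their idea, which we also use, is that a heavy tail of singular values loosens the required accuracy, while a light tail can be removed. For $k=1$, the bounds $\Omega(\epsilon^{-1/3})$ and $O(\epsilon^{-1/3}\log(1/\epsilon))$ are proved in [8] and [9]. The dependence on $k$ is studied in [10].

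## III. Proposed Algorithm

We keep the reduced proximal operator of [1], and replace the power method by the block Krylov subspace of [7]. The new part is the analysis.

### A. The Gain above the Cutoff

Define the *gain* and the *cutoff* by

$$
\phi(\sigma)=\max_{y\ge0}\Big\{\sigma y-\frac{y^2}2-\mu\hat r(y)\Big\},\qquad \gamma=\inf_{y>0}\Big\{\frac y2+\frac{\mu\hat r(y)}y\Big\}. \tag{1}
$$

Thus $\phi(\sigma)$ is the decrease in $h$ obtained by keeping a singular value $\sigma$. Its derivative, where it exists, is the thresholding rule. The number $\gamma$ is the largest threshold in the sense of [1].

**Proposition III.1.** *We have $0<\gamma<\infty$. The function $\phi$ is convex and nondecreasing, and vanishes exactly on $(-\infty,\gamma]$. The function $\sigma^2/2-\phi(\sigma)$ is nondecreasing on $[0,\infty)$. For $s\ge0$,*

$$
s^2/2\le\phi(\gamma+s)\le\gamma s+s^2/2. \tag{2}
$$

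The nuclear norm attains the lower bound in (2), and the rank attains the upper bound. For real $q\ge3$, put

$$
\delta_q=\frac{\log^2q}{q^2},\qquad \mathcal E(q)=\frac{\phi(\gamma+\gamma\delta_q)}{\gamma^2q}.
$$

The function $q\,\mathcal E(q)$ is continuous and decreasing, and (2) gives

$$
\frac{\log^4q}{2q^5}\le\mathcal E(q)\le\frac{2\log^2q}{q^3}. \tag{3}
$$

For $\epsilon\le\mathcal E(3)$, let $q_\epsilon$ be the solution of $\mathcal E(q)=\epsilon$.

### B. Error of the Reduced Proximal Operator

It is shown in [1] that $Q\operatorname{prox}_{\mu r}(Q^\top Z)$ is exact when the range of $Q$ contains the leading singular subspace. The next proposition gives its error for any $Q$. Write $\sigma_i$ and $u_i$ for the singular values and left singular vectors of $Z$.

**Proposition III.2.** *Let $Q$ have orthonormal columns, and let $\tilde X=Q\operatorname{prox}_{\mu r}(Q^\top Z)$. Then*

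$$
h(\tilde X)-h^*=\sum_i\big[\phi(\sigma_i)-\phi(\sigma_i(Q^\top Z))\big],\qquad h^*\ge\frac12\sum_i\min(\sigma_i,\gamma)^2. \tag{4}
$$

*If $Z$ has $\hat k$ singular values above $\gamma$, then for every $\delta>0$,*

$$
h(\tilde X)-h^*\le\hat k\,\phi(\gamma+\gamma\delta)+\frac12\sum_{i:\,\sigma_i\ge\gamma+\gamma\delta}\sigma_i^2\,\|(I-QQ^\top)u_i\|^2. \tag{5}
$$

By (4) and Proposition III.1, a projection of rank $k\ge\hat k$ with squared Frobenius error within $1+\epsilon$ of optimal yields an $\epsilon$-proximal step. This is how [8] applies. Inequality (5) shows that less is needed, because singular values just above the cutoff can be missed at little cost.

### C. Complete Procedure

**Algorithm 1. Krylov proximal step.**

*Input:* $Z\in\mathbb R^{m\times n}$, an upper bound $k\ge1$ on the number of singular values above $\gamma$, and $q\ge3$.

1. Draw $R\in\mathbb R^{n\times 8k}$ with independent standard Gaussian entries.
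2. Compute an orthonormal basis $Q$ for the columns of $(ZZ^\top)^jZR$, $0\le j\le\lceil34q\rceil$.
3. Return $\tilde X=Q\operatorname{prox}_{\mu r}(Q^\top Z)$.

The algorithm uses $O(kq)$ products. The regularizer enters only in step 3.

### D. Convergence Analysis

When few singular values lie just below the cutoff, they should be cancelled individually. With one starting vector, this is done by placing zeros of a polynomial at them [9], [14]. A scalar polynomial spends one degree on each, which would lose a factor of $k$ here. The following lemma shows that with $b$ starting vectors, each cancellation costs only $2/b$ of a degree. No separation between the points is needed. The construction uses the matrix Blaschke products of Potapov [13].

**Lemma III.3.** *Let $y_1,\dots,y_J<-1$, let $\xi_1,\dots,\xi_J\in\mathbb R^b$, and let $\ell\ge1$ be an integer. There is a real $b\times b$ matrix polynomial $P$ of degree at most $\ell$ such that:*

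1. *$\|P(y)\|\le2\ell+1$ for $y\in[-1,1]$;*
2. *$\|P(y_j)^\top\xi_j\|\le(2\ell+1)\|\xi_j\|$ for each $j$;*
3. *for each $y>1$, at least $b/2$ singular values of $P(y)$ are at least $(y+\sqrt{y^2-1})^{\ell-2J/b}-(2\ell+1)$.*

This leads to a bound that involves no spectral gap, dimension or condition number.

**Theorem III.4.** *If $Z$ has at most $k$ singular values above $\gamma$, Algorithm 1 satisfies*

$$
\mathbb E\,[h(\tilde X)-h^*]\le2\,\mathcal E(q)\sum_i\min(\sigma_i,\gamma)^2\le4\,\mathcal E(q)\,h^*.
$$

For the nuclear norm, $h$ is 1-strongly convex. With $X^*=\operatorname{prox}_{\mu r}(Z)$, the theorem therefore gives

$$
\mathbb E\|\tilde X-X^*\|_F^2\le\frac{2\log^4q}{q^5}\,\|Z-X^*\|_F^2 .
$$

## IV. Optimality

### A. A Lower Bound for All Algorithms

Let $\mathsf T(m,n,k,\epsilon)$ be the least number of products with which an algorithm returns an $\epsilon$-proximal step with probability at least $2/3$, for every $Z\in\mathbb R^{m\times n}$ having at most $k$ singular values above $\gamma$. We take $m\le n$.

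**Theorem IV.1.** *There is a universal integer $q_0$ with the following property. Let $r$ satisfy (A), let $k\ge2$ be even, and let $q\ge q_0$ be an integer. If $m\ge3kq$ and $\epsilon<\mathcal E(q)/6$, then $\mathsf T(m,n,k,\epsilon)\ge10^{-5}kq$.*

The hard matrix is kept to dimension $O(kq)$ so that $h^*$ is small. An algorithm can then explore a constant fraction of the space. The reduction to Krylov methods used in [9] needs a much larger dimension, so we proceed in two other steps.

The first step bounds the speed at which any algorithm approaches the kernel of a Wishart matrix. It builds on the conditioning argument of Braverman, Hazan, Simchowitz and Woodworth [11]. A determinant was also used to measure progress in [12].

For integers $N,\kappa,a\ge1$, let $\mathbb P_a$ be the law of

$$
W=(I-UU^*)\,G^*G\,(I-UU^*).
$$

Here $G$ is an $(N+a)\times(N+\kappa)$ standard complex Gaussian matrix, and $U$ is an independent uniformly random $(N+\kappa)\times\kappa$ matrix with orthonormal columns.

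**Proposition IV.2.** *Let $a>\kappa$ and $T<N-a$. Suppose an algorithm adaptively queries $W\sim\mathbb P_a$ at the orthonormal columns of $Q\in\mathbb C^{(N+\kappa)\times T}$. Then $\Phi=-\log\det\big(Q^*(I-UU^*)Q\big)$ satisfies*

$$
\mathbb E\,\Phi\le\frac{4aT}{N-a-T}.
$$

The proposition makes high accuracy expensive, but a proximal step locates the kernel only to constant accuracy. The second step closes this gap. We surround the small nonzero eigenvalues of $W$ with many independent *decoy* eigenvalues, and rotate the whole matrix at random. The algorithm cannot tell the two kinds apart, so nearly all of its error falls on the decoys. Deleting the decoy coordinates then gives a highly accurate approximation to the kernel. This step supplies the logarithm in $\delta_q$. The decoys play a role similar to that of the repeated eigenvalues in [9].

### B. The Cost of Each Regularizer

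Theorems III.4 and IV.1 combine to give the main result.

**Theorem IV.3.** *There are universal constants $c,C,\epsilon_0>0$ such that, for every $r$ satisfying (A), every $\mu>0$, all $2\le k\le m\le n$ and all $0<\epsilon\le\epsilon_0$,*

$$
c\min\{m,kq_\epsilon\}\le\mathsf T(m,n,k,\epsilon)\le C\min\{m,kq_\epsilon\}.
$$

**Corollary IV.4.** *Fix $\mu\hat r$, and suppose $\phi(\gamma+s)=\Theta(s^\beta)$ as $s\downarrow0$. Then, as $\epsilon\downarrow0$,*

$$
q_\epsilon=\Theta\Big(\epsilon^{-\frac1{2\beta+1}}\log^{\frac{2\beta}{2\beta+1}}(1/\epsilon)\Big).
$$

*The standard regularizers have the values of $\beta$ in Table II. Every $\beta\in[1,2]$ occurs for some regularizer satisfying (A).*

**Table II. Products per proximal step on large matrices, with $L=\log(1/\epsilon)$.**

| regularizer | $\beta$ | optimal cost | power method |
|---|---|---|---|
| nuclear norm; SCAD; MCP, $\theta>1$; capped-$\ell_1$, $\theta>\mu/2$; LSP, $\theta>\sqrt\mu$ | $2$ | $\Theta(k\epsilon^{-1/5}L^{4/5})$ | $\Omega(k\epsilon^{-1/2})$ |
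| LSP, $\theta=\sqrt\mu$ | $3/2$ | $\Theta(k\epsilon^{-1/4}L^{3/4})$ | $\Omega(k\epsilon^{-2/3})$ |
| rank; MCP, $\theta\le1$; capped-$\ell_1$, $\theta\le\mu/2$; LSP, $\theta<\sqrt\mu$ | $1$ | $\Theta(k\epsilon^{-1/3}L^{2/3})$ | $\Omega(k\epsilon^{-1})$ |

The capped-$\ell_1$ rule is discontinuous for every $\theta$, but its jump affects the rate only when it sits at the cutoff. The matrix completion experiments of [1] use LSP with $\theta=\sqrt\lambda$, which is exactly the critical value in the limit $\tau\downarrow1$. Since the constants in Theorem IV.3 are universal, $q_\epsilon$ also describes the crossover near that value.

### C. Comparison with the Power Method

The last column of Table II comes from the following result.

**Proposition IV.5.** *Let $s_\epsilon>0$ solve $\phi(\gamma+\gamma s_\epsilon)=\epsilon\gamma^2$. Let $Q$ be an orthonormal basis for the columns of $(ZZ^\top)^jZR$, where $R$ is standard Gaussian with $b\ge k$ columns. Suppose $Q\operatorname{prox}_{\mu r}(Q^\top Z)$ is an $\epsilon$-proximal step with probability at least $2/3$, for every $Z$ of any size with at most $k$ singular values above $\gamma$. Then $b(j+1)\ge k/(1212\,s_\epsilon)$.*

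## V. Conclusion

We determined the number of matrix–vector products needed for a proximal step with a concave low-rank regularizer. It is set by the gain just above the cutoff. The exponent of $1/\epsilon$ ranges from $1/5$ to $1/3$, and block Krylov iteration is optimal throughout.

The results concern the worst case of a single step, and the constants have not been optimized. The lower bounds do not cover warm starts from earlier iterates. Theorem IV.1 needs $k\ge2$ because its hard matrix is built from a complex one.

## Appendix

Write $g=\mu\hat r$. Replacing $Z$ by $Z/\gamma$ and $g(y)$ by $g(\gamma y)/\gamma^2$ preserves (A), relative errors and $\mathcal E$. We therefore take $\gamma=1$ in Appendices D, F and I.

We also use a standard bound [17]. Let $G$ be a real standard Gaussian $d_1\times d_2$ matrix with $d_1\ge d_2$. Each of the events $\|G\|>\sqrt{d_1}+\sqrt{d_2}+s$ and $\sigma_{d_2}(G)<\sqrt{d_1}-\sqrt{d_2}-s$ has probability at most $e^{-s^2/2}$.

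### A. Proof of Proposition III.1

By (A), $g(1)>0$ and $g(y)/y\ge g(1)$ for $y\le1$. Hence $0<\gamma<\infty$. The function $\phi$ is a supremum of nondecreasing affine functions. By (1), it is positive exactly when $\sigma>\gamma$.

For $\sigma\ge0$, every maximizer $y$ in (1) satisfies $y\le\sigma$, because $g$ is nondecreasing. Such a $y$ is a subgradient of $\phi$, so $\phi'(\sigma)\le\sigma$ almost everywhere. This proves the monotonicity of $\sigma^2/2-\phi(\sigma)$ and the upper bound in (2).

For the lower bound, take $\sigma>\gamma$ and a maximizer $y>0$. Let $\alpha_0+\alpha_1x\ge g(x)$ be a supporting line at $y$, so that $\alpha_0\ge0$. Then

$$
0<\phi(\sigma)=(\sigma-\alpha_1)y-y^2/2-\alpha_0 .
$$

It follows that $\sigma>\alpha_1$ and $(\sigma-\alpha_1)^2/2>\alpha_0$. Therefore

$$
\phi(\sigma+s)\ge(\sigma+s-\alpha_1)^2/2-\alpha_0\ge s^2/2 .
$$

Let $\sigma\downarrow\gamma$. ∎

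### B. Proof of Proposition III.2

The formula for the proximal operator gives $h^*=\sum_i[\sigma_i^2/2-\phi(\sigma_i)]$. By Proposition III.1, each term is at least $\min(\sigma_i,\gamma)^2/2$. Also,

$$
h(QY)=\tfrac12\|Y-Q^\top Z\|_F^2+\mu r(Y)+\tfrac12\big(\|Z\|_F^2-\|Q^\top Z\|_F^2\big).
$$

Minimizing over $Y$ gives $h(\tilde X)=\frac12\|Z\|_F^2-\sum_i\phi(\sigma_i(Q^\top Z))$, which proves (4).

The terms of (4) with $\sigma_i<\gamma+\gamma\delta$ sum to at most $\hat k\phi(\gamma+\gamma\delta)$. Let $Z_+$ be the part of the SVD with $\sigma_i\ge\gamma+\gamma\delta$. We have $\sigma_i(Q^\top Z_+)\le\sigma_i(Q^\top Z)\le\sigma_i$. By Proposition III.1, the remaining terms sum to at most

$$
\tfrac12\big(\|Z_+\|_F^2-\|Q^\top Z_+\|_F^2\big)=\tfrac12\|(I-QQ^\top)Z_+\|_F^2 .
$$

This is (5). ∎

### C. Proof of Lemma III.3

Write $y=(\zeta+\zeta^{-1})/2$ with $|\zeta|\le1$. The point $y_j$ corresponds to $\zeta=-\alpha_j$ with $0<\alpha_j<1$. Set $B_0=I$ and

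$$
B_j(\zeta)=B_{j-1}(\zeta)\Big(I-\Pi_j+\frac{\zeta+\alpha_j}{1+\alpha_j\zeta}\,\Pi_j\Big),
$$

where $\Pi_j$ is a real rank-one orthogonal projector whose range contains $B_{j-1}(-\alpha_j)^\top\xi_j$. Then $\xi_j^\top B_j(-\alpha_j)=0$, and further multiplication on the right preserves this.

Thus $B=B_J$ satisfies $\xi_j^\top B(-\alpha_j)=0$ for all $j$. It is analytic near the closed unit disc and has norm at most 1 on that disc. Its Taylor coefficients $C_i$ are real and have norm at most 1. With $T_i$ the Chebyshev polynomials, define

$$
P(y)=2\sum_{i<\ell}C_i\,T_{\ell-i}(y)=\sum_{i<\ell}C_i\,(\zeta^{i-\ell}+\zeta^{\ell-i}).
$$

On $|\zeta|=1$ we have $\|P\|\le2\ell$, which gives item 1. The difference $P(y)-\zeta^{-\ell}B(\zeta)$ has a removable singularity at $\zeta=0$. By the maximum principle,

$$
\|P(y)-\zeta^{-\ell}B(\zeta)\|\le2\ell+1\qquad(0<|\zeta|\le1). \tag{6}
$$

Taking $\zeta=-\alpha_j$ gives item 2.

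For $0<\zeta<1$, we have $(\zeta+\alpha_j)/(1+\alpha_j\zeta)\ge\zeta$, so $\det B(\zeta)\ge\zeta^J$. All singular values of $B(\zeta)$ are at most 1. Hence at least $b/2$ of them are at least $\zeta^{2J/b}$. Item 3 follows from (6), since $\zeta^{-1}=y+\sqrt{y^2-1}$. ∎

### D. Proof of Theorem III.4

*1) Parameters.* Call $i$ a *head* index if $\sigma_i>1$, and a *tail* index otherwise. Let $\hat k\le k$ be the number of head indices. If $\hat k=0$, the error is zero by (4). Otherwise, put $t=\sum_i\min(\sigma_i,1)^2\ge\hat k$ and

$$
\nu=\max\{1,\hat kq/t\}\in[1,q],\quad \delta=\delta_q/\nu,\quad s=\lceil2\log_2\nu\rceil,\quad \ell=\lceil10q/\sqrt\nu\rceil .
$$

By convexity and $\phi(1)=0$,

$$
\hat k\,\phi(1+\delta)\le\hat k\,\phi(1+\delta_q)/\nu\le\mathcal E(q)\,t. \tag{7}
$$

It remains to bound the sum in (5).

*2) The filter.* Let $b=8k$ and write $ZR=\sum_j\sigma_ju_j\xi_j^\top$. The vectors $\xi_j\in\mathbb R^b$ are independent standard Gaussians. Define

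$$
\pi(x)=1+(x-1)(2x)^s,\qquad y_j=\pi(\sigma_j^2).
$$

Every tail index has $y_j\le1$, and $y_j\in[0,1]$ if $\sigma_j^2\le1/2$. Let $J$ be the number of indices with $y_j<-1$. If $\nu=1$, then $\pi(x)=x$ and $J=0$. If $\nu>1$, then $J\le2t=2\hat kq/\nu$. In both cases, $2J/b\le q/\sqrt\nu$.

Apply Lemma III.3 to these $J$ pairs $(y_j,\xi_j)$. The resulting $P$ depends only on the tail vectors $\xi_j$. The degree of $P\circ\pi$ is at most

$$
(s+1)\ell\le(2\log_2\nu+2)\cdot11q/\sqrt\nu\le34q .
$$

Put $w_j=P(y_j)^\top\xi_j$. For every $z\in\mathbb R^b$, the vector

$$
\sum_j\sigma_j\,(w_j^\top z)\,u_j \tag{8}
$$

therefore lies in the range of $Q$. By items 1 and 2 of the lemma, $H=\sum_{j\text{ tail}}\sigma_j^2w_jw_j^\top$ satisfies

$$
\mathbb E\operatorname{tr}H\le(2\ell+1)^2\,bt\le(23q)^2\,bt .
$$

Now let $\sigma_i\ge1+\delta$. Then $y_i\ge1+2^{s+1}\delta\ge1+2\eta^2$, where $\eta=\sqrt{\nu\delta_q}\le1$. Hence $y_i+\sqrt{y_i^2-1}\ge1+2\eta\ge e^\eta$. Moreover, $\eta(\ell-2J/b)\ge9\log q$. By item 3, $P(y_i)$ has at least $4k$ singular values that are at least $q^9-23q\ge q^9/2$.

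*3) Approximating one singular vector.* Fix such an $i$, and condition on all $\xi_j$ with $j\ne i$. Let $\Pi$ project onto the orthogonal complement of the other head vectors $w_j$ and the top $k$ eigenvectors of $H$. This removes at most $2k-1$ dimensions. So $\Pi P(y_i)^\top$ has at least $2k+1$ singular values that are at least $q^9/2$. Since $\mathbb E[1/\chi^2_{2k+1}]=1/(2k-1)\le1/k$,

$$
\mathbb E_{\xi_i}\|\Pi w_i\|^{-2}\le\frac4{kq^{18}} .
$$

Take $z=\Pi w_i/\|\Pi w_i\|^2$ in (8). The result is $\sigma_iu_i$ plus a tail vector of squared norm $z^\top Hz\le\|z\|^2\operatorname{tr}H/k$. Thus

$$
\mathbb E\,\sigma_i^2\|(I-QQ^\top)u_i\|^2\le\frac{4(23q)^2\,bt}{k^2q^{18}} .
$$

There are at most $k$ such indices. The last term of (5) therefore has expectation at most $8464\,t\,q^{-16}$. For $q\ge3$, this is at most $t/(2q^5)\le\mathcal E(q)t$, by (3). Adding (7) proves the first inequality of the theorem. The second follows from (4). ∎

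### E. Proof of Proposition IV.2

Let $\mathcal W(\nu,d)$ be the law of $G^*G$ for a $\nu\times d$ standard complex Gaussian $G$. Let $\Gamma_j$ denote independent Gamma variables of shape $j$ and scale 1.

*1) Adaptive queries.* Suppose $W\sim\mathcal W(\nu,d)$ is queried at $T<\min(\nu,d)$ adaptively chosen orthonormal vectors, the columns of $Q$. Then:

- $\det(Q^*WQ)$ has the law of $\prod_{t=0}^{T-1}\Gamma_{\nu-t}$;
- the Schur complement of $Q^*WQ$ in $W$ has law $\mathcal W(\nu-T,d-T)$, independently of the queries and answers.

Here the basis of $Q^\perp$ is chosen from the queries and answers. This is the argument of [11], which we recall. For one query, unitary invariance lets us take $Q=e_1$. Write $G=[G_1,G_2]$, where $G_1$ is the first column. The answer consists of $\|G_1\|^2\sim\Gamma_\nu$ and $G_2^*G_1$. The Schur complement is $G_2^*(I-G_1G_1^*/\|G_1\|^2)G_2$. It has law $\mathcal W(\nu-1,d-1)$ and is independent of the answer. Given the past, each further query is equivalent to a query to the current Schur complement. Induction proves both claims.

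*2) A determinant identity.* The law $\mathbb P_a$ is unitarily invariant. Its $N$ nonzero eigenvalues have joint density [15]

$$
p(x)\propto\prod_{i<j}(x_i-x_j)^2\prod_jx_j^ae^{-x_j}. \tag{9}
$$

It follows that $\mathbb P_\kappa=\mathcal W(N,N+\kappa)$. With $s=a-\kappa$, it also follows that

$$
\frac{d\mathbb P_a}{d\mathbb P_\kappa}=\frac{(\operatorname{pdet}W)^s}{\mathbb E_\kappa(\operatorname{pdet}W)^s}. \tag{10}
$$

Under either law, $UU^*$ is the projector onto $\ker W$. Put $D=\det(Q^*WQ)$. By step 1, $D>0$ almost surely under $\mathbb P_\kappa$, and hence under $\mathbb P_a$. Let $S$ be the Schur complement. Compare the coefficients of $x^\kappa$ in

$$
\det\big(W+x(I-QQ^*)\big)=D\det(S+xI).
$$

Since $\det(U^*(I-QQ^*)U)=e^{-\Phi}$, this gives

$$
\operatorname{pdet}W=De^\Phi\operatorname{pdet}S. \tag{11}
$$

*3) Two moment computations.* Under $\mathbb P_a$, condition on $U$. The restriction of $W$ to $U^\perp$ has law $\mathcal W(N+a,N)$. The queries projected onto $U^\perp$ have Gram determinant $e^{-\Phi}>0$. Orthonormalize them in order and apply step 1. This shows that $De^\Phi$ has the law of $\prod_{t<T}\Gamma_{N+a-t}$. Hence

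$$
\mathbb E_a\log(De^\Phi)\le\sum_{t<T}\log(N+a-t). \tag{12}
$$

Under $\mathbb P_\kappa$, step 1 shows that $D\sim\prod_{t<T}\Gamma_{N-t}$ is independent of $S$. The usual product formula for Wishart determinants gives $\operatorname{pdet}W\sim\prod_{0\le t<N}\Gamma_{N+\kappa-t}$ and $\operatorname{pdet}S\sim\prod_{T\le t<N}\Gamma_{N+\kappa-t}$. By (10) and (11),

$$
\mathbb E_a\big[e^{s\Phi}(De^\Phi)^{-2s}\big]
=\frac{\mathbb E_\kappa[D^{-s}(\operatorname{pdet}S)^s]}{\mathbb E_\kappa(\operatorname{pdet}W)^s}
=\prod_{t<T}\frac{\mathbb E\,\Gamma_{N-t}^{-s}}{\mathbb E\,\Gamma_{N+\kappa-t}^{s}}
\le\prod_{t<T}(N-a-t)^{-2s}.
$$

The last step uses $\mathbb E\Gamma_j^{-s}\le(j-s)^{-s}$ and $\mathbb E\Gamma_j^s\ge j^s$. Jensen's inequality and (12) now give

$$
\mathbb E_a\Phi\le2\sum_{t<T}\log\frac{N+a-t}{N-a-t}\le\frac{4aT}{N-a-T}.\qquad∎
$$

### F. Proof of Theorem IV.1

Throughout, $q$ exceeds a universal constant, and $o(1)$ refers to $q\to\infty$, uniformly in $k$ and $g$.

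*1) The hard matrix.* Set

$$
\kappa=k/2,\quad N=\kappa q,\quad a=\lceil50\kappa\log q\rceil,\quad \Delta=\frac{a^2}{30N},\quad K=\lfloor q^{1/5}\rfloor .
$$

For large $q$, we have $4K^4a\le N$ and $2K\Delta\le20N$. Also, $\Delta\ge80N\delta_q$.

Draw $W\sim\mathbb P_a$, and let $x_1,\dots,x_N$ be its nonzero eigenvalues in random order. Independently, draw $4K^4a$ decoys $z_i$, independent and uniform on $[\Delta/2,2K\Delta]$. View $W\oplus\operatorname{Diag}(z)$ as a real symmetric matrix by identifying $\mathbb C$ with $\mathbb R^2$. This doubles every multiplicity. Conjugate it by an independent uniformly random orthogonal matrix, and call the result $A$. Its dimension is at most $6N=3kq$, and its kernel has dimension $k$. The input is

$$
Z=(1+\delta_q)I-\frac{A}{20N}.
$$

To reach size $m\times n$, pad $Z$ with zeros. Restricting an output to the original block does not increase $h$, so we may ignore the padding.

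*2) Its spectrum.* The points (9) form a determinantal process [15]. Their intensity is $\varrho=\sum_{j<N}\psi_j^2$, where

$$
\psi_j(x)=\sqrt{j!/(j+a)!}\;x^{a/2}e^{-x/2}L_j^{(a)}(x)
$$

are the orthonormal Laguerre functions. Their pair intensity is at most $\varrho(x)\varrho(x')$. We use two classical facts [16]:

$$
|L_j^{(a)}(x)|\le\binom{j+a}{j}e^{x/2},\qquad -(x\psi_j')'+\Big(\frac x4+\frac{a^2}{4x}\Big)\psi_j=\Big(j+\frac{a+1}2\Big)\psi_j .
$$

The first gives $\varrho(x)\le\binom{N+a}{a+1}x^a/a!$. Therefore

$$
\mathbb P(\min_jx_j<\Delta)\le\frac{(2N\Delta)^{a+1}}{((a+1)!)^2}\le\Big(\frac{2e^2}{30}\Big)^{a+1}\le2^{-a}.
$$

The second gives $\int x\psi'(x)^2dx\le2N$ for every unit-norm $\psi$ in the span of $\psi_0,\dots,\psi_{N-1}$. Thus $\psi(x)^2=-2\int_x^\infty\psi\psi'\le\sqrt{8N/x}$. Maximizing over $\psi$ yields

$$
\varrho(x)\le\sqrt{8N/x}\le a/\Delta\qquad(x\ge\Delta). \tag{13}
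$$

The Gaussian norm bound, applied to the real and imaginary parts, gives $\max_jx_j\le20N$ with probability $1-o(1)$. So the event $\mathcal G=\{\text{all }x_j\in[\Delta,20N]\}$ has probability $1-o(1)$.

On $\mathcal G$, the matrix $Z$ has $k$ eigenvalues equal to $1+\delta_q$, and all others lie in $[0,1-\delta_q]$. It is an admissible input, and $h^*\le\frac12\|Z\|_F^2\le3kq$.

*3) From a proximal step to a subspace.* Consider an algorithm that uses at most $T$ products and succeeds with probability at least $2/3$ on admissible inputs. On other inputs, stop it after $T$ products and let it return any matrix.

Let $X=\sum_iy_iu_iv_i^\top$ be a full SVD of its output, with $y_1\ge y_2\ge\cdots$. Let $V$ be an orthonormal basis for the span of the $u_i$ and $v_i$ with $i\le2k$. Let $\mathcal V$ be the span of the vectors $Vv$, where $v$ ranges over the eigenvectors of $V^\top ZV$ with eigenvalue above 1. If this span has dimension above $k$, which cannot happen on $\mathcal G$, set $\mathcal V=\{0\}$.

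We claim that $\dim\mathcal V>k/2$ whenever $\mathcal G$ holds and the algorithm succeeds. Put $d_i=u_i^\top Zv_i$. Then

$$
\tfrac12\|Z\|_F^2-h(X)=\sum_i\big[y_id_i-y_i^2/2-g(y_i)\big]. \tag{14}
$$

By (1), the $i$th term is at most both $\phi(d_i)$ and $y_i(d_i-1)$. Terms with $i>2k$ and $d_i\le1$ are therefore nonpositive. Define

$$
I_1=\{i\le2k:d_i\le1\},\qquad I_2=\{i>2k:d_i>1\}.
$$

Each term in $I_1\cup I_2$ is at most $y_{2k}(d_i-1)$. By Ky Fan's inequality, $\sum_{i\in I}(d_i-1)\le\delta_q(2k-|I|)\le0$ for every index set with $|I|\ge2k$. Apply this to $I=\{1,\dots,2k\}\cup I_2$. It shows that the terms in $I_1\cup I_2$ have nonpositive sum. Thus (14) is at most

$$
\sum_{i\le2k}\phi(d_i)\le\sum_i\phi\big(\sigma_i(V^\top ZV)\big)\le\phi(1+\delta_q)\dim\mathcal V .
$$

The first inequality holds because $(d_i)_{i\le2k}$ is weakly majorized by the singular values of $V^\top ZV$, and $\phi$ is convex and nondecreasing.

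On the other hand, success makes (14) at least $k\phi(1+\delta_q)-3kq\epsilon$. This exceeds $k\phi(1+\delta_q)/2$, since $\epsilon<\mathcal E(q)/6$. The claim follows.

Every unit $v\in\mathcal V$ has $v^\top Av<20N\delta_q\le\Delta/4$. On $\mathcal G$, its squared component in $\ker A$ is therefore at least $1/2$. Its squared component on eigenvalues above $K\Delta$ is at most $1/(4K)$.

*4) The error falls on the decoys.* Put $\eta=\Delta/(K^2a)$. Call $j$ *isolated* if

$$
x_j\in[\Delta,K\Delta]\qquad\text{and}\qquad\sum_{i\ne j}\frac{\eta^2}{(x_i-x_j)^2}\le\frac14 .
$$

With $p$ as in (9), let $\mathcal I_j=[x_j,x_j+\eta]$ if $\partial_j\log p(x)\ge0$, and let $\mathcal I_j=[x_j-\eta,x_j]$ otherwise. Call $j$ *hidden* if it is isolated and $\mathcal I_j$ contains at least $K$ decoys. Call $j$ *exposed* if $x_j\in[\Delta,K\Delta]$ and it is not hidden.

We first show that few indices are exposed. The indicator that the isolation sum exceeds $1/4$ is at most $\sum_{i\ne j}\min\{1,4\eta^2/(x_i-x_j)^2\}$. Use (13) and the pair intensity bound. The expected number of non-isolated points in $[\Delta,K\Delta]$, counted on $\mathcal G$, is at most

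$$
(a/\Delta)^2\cdot K\Delta\cdot8\eta=8a/K .
$$

Given $x$, the number of decoys in $\mathcal I_j$ for an isolated $j$ is binomial with mean at least $2K$. It is below $K$ with probability at most $e^{-K/4}$. Hence

$$
\mathbb E\big[1_{\mathcal G}\cdot\#\{\text{exposed }j\}\big]\le8a/K+Ka\,e^{-K/4}=o(1)\,k. \tag{15}
$$

We next show that $\mathcal V$ has little weight on hidden indices. Let $\mathcal S$ be the unlabelled set of all $x_j$ and $z_i$, which are almost surely distinct. For $\sigma\in\mathcal S$, let $w(\sigma)=\operatorname{tr}(\Pi_\sigma\Pi_{\mathcal V})$. Here $\Pi_\sigma$ projects onto the $\sigma$-eigenspace of $A$, and $\Pi_{\mathcal V}$ projects onto $\mathcal V$.

The subspace $\mathcal V$ is a function of $A$ and the algorithm's random seed. Given $(x,z)$, the law of $A$ depends only on $\mathcal S$. So $\bar w(\sigma)=\mathbb E[w(\sigma)\mid x,z]$ depends only on $\sigma$ and $\mathcal S$. Moreover, $\sum_{\sigma\in\mathcal S}\bar w(\sigma)\le k$.

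Let $E_{ji}$ be the event that $j$ is isolated and $z_i\in\mathcal I_j$. On this event, exchange the values of $x_j$ and $z_i$. The set $\mathcal S$ and the density of the decoys do not change. Put $u=z_i-x_j$, and recall that $\log(1+v)\ge v-v^2$ for $|v|\le1/2$. The change in $\log p$ is

$$
2\sum_{l\ne j}\log\Big(1+\frac u{x_j-x_l}\Big)+a\log\Big(1+\frac u{x_j}\Big)-u\;\ge\;u\,\partial_j\log p(x)-\frac12-\frac{a\eta^2}{\Delta^2}\;\ge\;-1 .
$$

Let $E'_{ji}$ be the image of $E_{ji}$ under the exchange. Changing variables gives

$$
\mathbb E\big[\bar w(x_j)1_{E_{ji}}\big]\le e\,\mathbb E\big[\bar w(z_i)1_{E'_{ji}}\big].
$$

On $E'_{ji}$, the point $x_j$ is the only one of $x_1,\dots,x_N$ within distance $\eta$ of $z_i$. For fixed $i$, these events are therefore disjoint. Summing over $i$ and $j$,

$$
K\;\mathbb E\sum_{j\text{ hidden}}w(x_j)\le\sum_{i,j}\mathbb E\big[\bar w(x_j)1_{E_{ji}}\big]\le ek. \tag{16}
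$$

By (15), (16) and Markov's inequality, the following hold together with probability at least $2/3-o(1)\ge1/2$:

- $\mathcal G$ holds and $\dim\mathcal V>k/2$;
- at most $k/16$ indices are exposed;
- $\sum_{j\text{ hidden}}w(x_j)\le k/(8\sqrt K)$.

*5) Conclusion.* On this event, restrict $\mathcal V$ in two ways. First, require orthogonality to the exposed eigenspaces, which removes at most $k/8$ dimensions. Second, require orthogonality to the eigenvectors of $\Pi_{\mathcal V}\big(\sum_{j\text{ hidden}}\Pi_{x_j}\big)\Pi_{\mathcal V}$ with eigenvalue above $K^{-1/2}$. This also removes at most $k/8$ dimensions. A subspace $\mathcal V'$ of dimension above $k/4$ remains.

For a unit $v\in\mathcal V'$, undo the rotation and delete the decoy coordinates. The resulting vector has squared component at least $1/2$ in $\ker W$. Outside $\ker W$, its squared component is at most $K^{-1/2}+1/(4K)\le2K^{-1/2}$. We obtain a real subspace of $\mathbb C^{N+\kappa}$, of real dimension above $k/4$, on which

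$$
\|(I-UU^*)v\|^2\le4K^{-1/2}\|v\|^2. \tag{17}
$$

Now define an algorithm that has access only to $W$. It draws the decoys and the rotation itself, and simulates each product with $Z$ by one product with $W$. At the end, it also simulates products with the at most $4k$ columns of $V$. After orthonormalizing and padding, it makes exactly $T'=T+4k$ orthonormal queries $Q$. We may assume $T'\le N/4$, since otherwise the theorem already holds.

The range of $Q$ contains the subspace in (17). Apply the Courant–Fischer theorem over the reals. It shows that the complex matrix $Q^*(I-UU^*)Q$ has at least $k/8$ eigenvalues that are at most $4K^{-1/2}$. All its eigenvalues are at most 1, so $\Phi\ge0$ always. For large $q$,

$$
\mathbb E\,\Phi\ge\frac12\cdot\frac k8\log\frac{\sqrt K}4\ge\frac{k\log q}{200}.
$$

Since $a\le N/4$ and $a\le26k\log q$, Proposition IV.2 gives $\mathbb E\Phi\le208\,(T'/N)\,k\log q$. Hence $T+4k\ge kq/83200$. For large $q$, this implies $T\ge10^{-5}kq$. ∎

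### G. Proof of Theorem IV.3

For the upper bound, $m$ products recover $Z$ exactly. Alternatively, run Algorithm 1 with $q=12q_\epsilon$. Since $q\,\mathcal E(q)$ decreases, $\mathcal E(q)\le\epsilon/12$. Theorem III.4 and Markov's inequality give success probability at least $2/3$.

For the lower bound, (3) lets us choose a universal $\epsilon_0$ such that $q_\epsilon\ge7q_0$. Suppose first that $m\ge6q_0$. Put $q=\lfloor\min(q_\epsilon/7,m/6)\rfloor$, and let $k'$ be the largest even integer not exceeding $\min(k,m/(3q))$. Then $q\ge q_0$, $k'\ge2$ and $\mathcal E(q)\ge7\epsilon$. Theorem IV.1 gives $\mathsf T\ge10^{-5}k'q\ge c\min\{m,kq_\epsilon\}$.

If $m<6q_0$, it suffices to show that one product is necessary. For $Z=0$, the only valid output is $0$. For $Z=\sigma e_1e_1^\top$ with $\sigma$ large, the output $0$ is invalid, because $h^*\le g(\sigma)=O(\sigma)$. No algorithm without products succeeds on both inputs with probability $2/3$. ∎

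### H. Proof of Corollary IV.4

The equation $\mathcal E(q)=\epsilon$ becomes $\epsilon=\Theta(q^{-2\beta-1}\log^{2\beta}q)$, which gives the formula for $q_\epsilon$. To find $\beta$, put $\omega(y)=y/2+g(y)/y$. For $s>0$,

$$
\phi(\gamma+s)=\sup_{y>0}\;y\,\big[s-(\omega(y)-\gamma)\big].
$$

If $\omega$ attains its infimum at some $y>0$, this formula and (2) give $\beta=1$. If it does not, only small $y$ contribute as $s\downarrow0$. In that case, $\omega(y)-\gamma=\Theta(y^p)$ near zero gives $\beta=1+1/p$.

*1) Nuclear norm, SCAD, and MCP with $\theta>1$.* The function $y^2/2+g(y)$ is strictly convex, so $\omega$ is strictly increasing. It is affine near zero, so $\beta=2$.

*2) Rank, and MCP with $\theta\le1$.* The infimum is attained at $y=\sqrt{2\mu}$ and at $y=\sqrt\theta\,\mu$, respectively.

*3) Capped-$\ell_1$.* Here $\omega(y)=\mu+y/2$ for $y\le\theta$, and $\omega(y)=y/2+\mu\theta/y\ge\sqrt{2\mu\theta}$ for $y\ge\theta$. If $\theta>\mu/2$, the infimum $\mu$ is not attained, and $p=1$. Otherwise, the infimum is attained at $y=\sqrt{2\mu\theta}$.

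*4) LSP.* Near zero,

$$
\omega(y)=\frac\mu\theta+\Big(1-\frac\mu{\theta^2}\Big)\frac y2+\frac{\mu y^2}{3\theta^3}+O(y^3).
$$

For $\theta\ge\sqrt\mu$, the function $y^2/2+g(y)$ is strictly convex. Then $p=1$ if $\theta>\sqrt\mu$, and $p=2$ if $\theta=\sqrt\mu$. For $\theta<\sqrt\mu$, the function $\omega$ initially decreases, so its infimum is attained.

*5) Other exponents.* For $p\ge1$, let $g'(y)=1-y+y^p/p$ on $[0,1]$, and $g'(y)=1/p$ afterwards. Then (A) holds and $y^2/2+g(y)$ is strictly convex. On $(0,1]$, we have $\omega(y)=1+y^p/(p(p+1))$, so $\beta=1+1/p$. ∎

### I. Proof of Proposition IV.5

Put $\delta=202(b/k)s_\epsilon$, and suppose that $\delta(j+1)\le1/6$. Take

$$
Z=(1+\delta)I_k\oplus(1-\delta)I_{400b},
$$

and split $R$ into the corresponding blocks $R_1$ and $R_2$. With probability at least $1-2e^{-2}>1/3$, we have $\|R_1\|\le4\sqrt b$ and $\sigma_b(R_2)\ge17\sqrt b$.

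On this event, take a unit vector $v$ in the range of $Z^{2j+1}R$. The ratio of its squared components in the first and second blocks is at most

$$
\frac{16}{289}\Big(\frac{1+\delta}{1-\delta}\Big)^{4j+2}\le\frac{16e^2}{289}<\frac12 .
$$

Hence $\|Zv\|^2\le\frac13(1+\delta)^2+\frac23(1-\delta)^2<1$. So $\|Q^\top Z\|<1$, and the method returns $0$. By convexity, its error is $k\phi(1+\delta)\ge202\,b\epsilon$. However, $h^*\le\frac12\|Z\|_F^2\le201b$. The method thus fails with probability above $1/3$, a contradiction. Therefore $\delta(j+1)>1/6$, which is the claimed bound. ∎
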